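# The Critical Hölder Exponent of Exact Adaptive Sliding Mode Control with Unknown A Priori Bound on Uncertainty Is 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous sliding mode controllers reject Lipschitz disturbances by placing a relay behind an integrator. This paper determines how regular the equations of such a controller can be. The plant is a chain of integrators with known nominal drift and input gain, noise-free state measurement, and a matched disturbance whose Lipschitz constant is unknown. For every $\theta<1/2$ we construct a finite-dimensional adaptive controller whose dynamics and output map are locally $\theta$-Hölder. Every closed-loop solution attains ideal sliding and reaches the origin in finite time, with bounded gain. For $\theta>1/2$ no such controller exists, even when the bound is known. The case $\theta=1/2$ is left open. The result is applied to the attitude stabilisation of a rigid spacecraft.

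## I. Introduction

Sliding mode control (SMC) rejects unmodelled disturbances exactly and in finite time. To reduce chattering, the switching is often moved into the controller dynamics. Super-twisting and its higher-order forms [2], [5], full-order terminal SMC [3] and continuous terminal SMC [4] all do this, as do the continuous-input algorithms certified in [6]. The control signal is then continuous, but the differential equation that generates it is not.

When the bound on the disturbance derivative is unknown, the relay gain is adapted [7]–[9]. Koley and Roy [1] combine a full-order integral-terminal manifold with an adaptive disturbance observer, and remove the discontinuity from the adaptation law. Their observer still contains the sign of the estimation error, and their conclusion is ultimate boundedness. This raises the question of how smooth the whole controller can be if finite-time exactness is required.

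The main contributions are the following.

- For every $\theta<1/2$, a $\theta$-Hölder differential equation reproduces an integrated relay after a finite time, up to an arbitrarily small error in slope. It uses the relay's input and the rate of that input, which must be bounded by one.
- For every $\theta<1/2$, a $\theta$-Hölder controller achieves ideal sliding and finite-time stabilisation in the setting of [1], without knowing the bound.
- No exponent above $1/2$ is possible.

We know of no published exact design for this problem with Hölder dynamics. The closest mathematical precedent we know is the Hölder vector field of Bonatti and Franks [10], which is tangent to many foliations. Non-uniqueness is essential here too, but we must control every solution, for every input.

The proof borrows several ideas: successive conjugations [12], the superexponential scales of convex integration [13], projection from generic centres [14], and a commutator estimate [17]. The observer uses a filter in the spirit of [15], gain scaling as in [8], and a Lyapunov function and domination argument of the kind used in [16].

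We write $\lfloor r\rceil^a=|r|^a\operatorname{sgn}r$. The set $\operatorname{Sign}(r)$ is $\{\operatorname{sgn}r\}$ for $r\ne0$ and $[-1,1]$ for $r=0$. The Hölder seminorm of exponent $\theta$ is $[\,\cdot\,]_\theta$. Positive constants $c,C$ may change from line to line.

## II. Problem Formulation

Consider
$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=f_n(x,t)+b(x,t)u+d(t),\tag{1}$$
where $f_n$ and $b$ are known and locally Lipschitz, and $b$ never vanishes.

**Assumption 1.** The disturbance $d$ is Lipschitz, with constant $L$.

**Assumption 2.** The constant $L$ is not available to the controller.

As in [1], the sliding variable is
$$s=x_n-z,\qquad \dot z=u_0(x):=-\sum_{i=1}^nC_i\lfloor x_i\rceil^{\alpha_i}.\tag{2}$$
Here $p^n+C_np^{n-1}+\dots+C_1$ is Hurwitz, $\alpha_{n+1}=1$, $\alpha_n=\alpha$, and $\alpha_{i-1}=\alpha_i\alpha_{i+1}/(2\alpha_{i+1}-\alpha_i)$. By [11, Prop. 8.1], the chain with $\dot x_n=u_0(x)$ is globally finite-time stable for all $\alpha<1$ close enough to one. Fix such an $\alpha$ with every $\alpha_i\ge1/2$.

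**Definition 1 (Hölder controller).** A controller is a finite-dimensional system
$$\dot\xi=\mathcal G(t,\xi,x),\qquad u=\mathcal H(t,\xi,x).\tag{3}$$
It is *$\theta$-Hölder* if both maps are locally $\theta$-Hölder, jointly in all arguments.

**Definition 2 (Exactness).** A controller is *exact* for a disturbance and an initial state if every maximal closed-loop solution exists for all $t\ge0$ and has $x(t)=0$ after a finite time.

**Remark 1.** Solutions are classical and exist by Peano's theorem, but need not be unique. Because the regularity is joint, $t$ may be regarded as a controller state.

## III. Switch-Free Adaptive SMC with Unknown A Priori Bound on Uncertainty

The following element replaces the relay and its integrator. It is constructed in Section IV.

**Theorem 1.** *Let $0<\theta<1/2$ and $\varepsilon>0$. There are $N$ and bounded $\theta$-Hölder maps $g_0,g_1,g_2,h$ on $\mathbb R\times\mathbb R^N\times\mathbb R$, one-periodic in $t$ and with $|g_2|,|h|\le1$, such that the following holds. For every 1-Lipschitz $\sigma:[t_0,\infty)\to\mathbb R$ and every solution of*
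$$\dot\omega=g_0(t,\omega,\sigma)+g_1(t,\omega,\sigma)\dot\sigma,\qquad \dot q=g_2(t,\omega,\sigma),\qquad v=q+h(t,\omega,\sigma),\tag{4}$$
*there is a finite time after which $v$ is Lipschitz and*
$$\dot v\in\operatorname{Sign}(\sigma)+[-\varepsilon,\varepsilon]\quad\text{a.e.}\tag{5}$$

Take $\varepsilon=1/4$, and let $\varphi(r)=\{r\}\sqrt{1-\{r\}}$, where $\{r\}$ is the fractional part. The control is
$$u=b^{-1}\big(-f_n+u_0(x)+u_{\rm ado}\big),\qquad u_{\rm ado}=-\hat L^{1/2}\lfloor s\rceil^{1/2}-\gamma s-\hat d.\tag{6}$$
The disturbance observer is
$$\hat d=\tfrac14(\hat Lv-\zeta),\qquad \dot\zeta=\gamma\hat Lv,\qquad \dot\Sigma=\lambda\big(s/\hat L-\lfloor\Sigma\rceil^{2/3}\big)-3\gamma\Sigma,\tag{7}$$
and the adaptation law is
$$\dot{\hat L}=\varphi(\hat L)+|s|,\qquad \hat L(0)\ge1,\qquad \gamma:=\big(\varphi(\hat L)+|s|\big)/\hat L.\tag{8}$$
The signal $v$ comes from (4) with $\sigma=\Sigma/M_0$. The rate $\dot\sigma$ is supplied by the right-hand side of (7), so no measurement is differentiated.

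**Theorem 2.** *There are absolute constants $\lambda,M_0$ such that, for each $\theta<1/2$, equations (2), (4), (6)–(8) define a $\theta$-Hölder controller with the following property. Under Assumptions 1 and 2, from every initial state with $\hat L(0)\ge1$, every maximal solution exists for all time and satisfies*
$$s=0,\qquad \hat d=d,\qquad x=0,\qquad \hat L=\text{constant}$$
*after a finite time.*

*Proof.* The maps of Theorem 1 are evaluated at linear functions of the state. All controller maps are therefore sums and products of locally $\theta$-Hölder functions.

*Choice of $\lambda$.* Consider the inclusion
$$\dot S=-\lfloor S\rceil^{1/2}+e,\quad \dot e=-\tfrac14w,\quad \dot\Sigma=\lambda\big(S-\lfloor\Sigma\rceil^{2/3}\big),\quad w\in\operatorname{Sign}(\Sigma)+[-\tfrac12,\tfrac12].\tag{9}$$
It is homogeneous of degree $-1$ for the weights $(2,1,3)$. Define
$$V=\tfrac23|S|^{3/2}-Se+\tfrac23|e|^3,\qquad U=V^2+\big(\Sigma-\lfloor S\rceil^{3/2}\big)^2.$$
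By Young's inequality $U$ is positive definite. It is $C^1$ and homogeneous of degree six. With $y=\lfloor S\rceil^{1/2}$,
$$\dot V=-(y-e)^2+\tfrac14\big(\lfloor y\rceil^2-2\lfloor e\rceil^2\big)w.$$

Suppose $\Sigma=\lfloor S\rceil^{3/2}$. If $y>0$, then $w\in[\frac12,\frac32]$ and $y^2-2\lfloor e\rceil^2\le2(y-e)^2$, which gives $\dot V<0$. The case $y<0$ is symmetric. If $y=0$, then $\dot V\le-e^2/4$. Thus $\dot U<0$ on this surface, away from the origin.

The coefficient of $\lambda$ in $\dot U$ vanishes on the surface and is negative elsewhere. The maximum of $\dot U$ over $w$ is upper semicontinuous. Compactness of $\{U=1\}$ and homogeneity therefore give $\dot U\le-cU^{5/6}$ for a sufficiently large $\lambda$, which we fix.

*Choice of $M_0$.* Along a closed-loop solution put
$$S=s/\hat L,\qquad e=(d-\hat d)/\hat L,\qquad \bar e=e+h/4,\qquad E=(S,\bar e).$$
Without using (5), we have
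$$\dot S=-\lfloor S\rceil^{1/2}+\bar e-\tfrac14h-2\gamma S,\qquad \dot{\bar e}=\dot d/\hat L-\tfrac14\dot q+\tfrac14\gamma h-\gamma\bar e,$$
and $|S|\le\gamma\le|S|+1$. Since $4S^2-3S\bar e+2\bar e^2\ge|E|^2$,
$$\begin{aligned}\frac{d}{dt}(S^2-S\bar e+\bar e^2)&\le-\gamma|E|^2-\bar e^2+C(1+\gamma+L/\hat L)|E|\\&\le1-\tfrac12(1+\gamma)|E|^2+C(1+\gamma+L/\hat L)|E|.\end{aligned}$$
Hence $E$, $\gamma$ and $\Sigma$ are bounded. No state escapes in finite time, because the maps in (4) are bounded and $u_0$ grows sublinearly.

If $\hat L$ ever exceeds $L$, the same inequality bounds $E$ ultimately by an absolute constant. By (7), the same is then true of $\Sigma$ and $\dot\Sigma$. Let $M_0$ be such a bound for $|\dot\Sigma|$.

*Convergence.* Suppose $\hat L\to\infty$. Eventually $\hat L\ge16L$ and $|\dot\sigma|\le1$, so (5) holds after a further finite time. Then $(S,e,\Sigma)$ obeys (9) with the extra term $-\gamma(2S,e,3\Sigma)$. By Euler's identity this term adds $-6\gamma U\le0$ to $\dot U$. Hence $s=0$ after a finite time, and then $\dot{\hat L}=\varphi(\hat L)$. No solution of this equation passes an integer, since $\varphi(r)\le\{r\}$. This is a contradiction.

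So $\hat L$ increases to a finite limit $\hat L_\infty$, which is a zero of $\varphi$. Just below it $\dot{\hat L}\ge c(\hat L_\infty-\hat L)^{1/2}$, so the limit is reached in finite time. Afterwards (8) gives $s=0$, and $\dot s=u_{\rm ado}+d$ gives $\hat d=d$. Finally $\dot x_n=u_0(x)$, so $x$ vanishes in finite time. ∎

**Remark 2.** The proof treats one solution at a time. It therefore covers the state-dependent uncertainties of [1], whose total derivative is assumed bounded along the motion.

## IV. Hölder Realisation of the Integrated Relay

Consider an infinite cascade
$$\dot q=w_1,\qquad \kappa_k\dot H_k=w_{k+1}-w_k,$$
where $w_k$ is a function of level $k$ and lies in an interval shrinking to $\operatorname{Sign}(\sigma)$. The derivative of $q+\sum\kappa_kH_k$ telescopes to a value in $\operatorname{Sign}(\sigma)$. We store level $k$ at a length scale of about $\kappa_k^2$, so that its speed is about $\kappa_k$. This is the source of the exponent $1/2$.

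The difficulty is to fit all levels into finitely many coordinates. They will take turns in finitely many planes, and a change of variables will remove the resulting stops and starts.

### A. A planar track

**Lemma 1.** *There are vector fields $G,E^+,E^-$ on $\mathbb R^2$, functions $W,\chi:\mathbb R^2\to[0,1]$ and $H:\mathbb R^2\to\mathbb R$, all periodic under one lattice, and $W_*>0$, with the following properties. Write $R=\min(W,1-W)$.*

*(a) $H$ and $\chi$ are smooth. $W$ is Lipschitz, and $C^1$ on $\{R>0\}$. The set $P=\{W=1\}$ of centres is discrete, and $1-W\ge c\operatorname{dist}(\cdot,P)$. Also $W\ge c\operatorname{dist}(\cdot,\hat\Gamma)$, where $\hat\Gamma$ consists of finitely many smooth arcs per period.*

*(b) Each $X\in\{G,E^\pm\}$ is $\frac12$-Hölder, and locally Lipschitz on $\{R>0\}$. For any two of these fields, $|DX|\le CR^{-1/2}$ and $|DX\,X'|\le C$ a.e.*

*(c) On $\{R>0\}$, $\nabla W\cdot G\le-c\sqrt R$ and $\nabla W\cdot E^\pm\le CW$.*

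*(d) On $\{W\le W_*\}$, $\nabla H\cdot E^+=\chi$ and $\nabla H\cdot E^-=\chi-1$.*

*Proof.* Let $J:[0,1]\to[0,1]$ be smooth and strictly increasing, equal to $r^2$ near $0$ and to $1-(1-r)^2$ near $1$. Let $\Gamma$ consist of the following sets and their translates by $12\mathbb Z\times2\mathbb Z$:

- the segments $[0,11]\times\{0\}$ and $[6,17]\times\{1\}$;
- the graphs of $J(y_1-1)$, $J(y_1-7)$ and $-J(y_1-3)$.

This set is connected and doubly periodic, so its complementary components are bounded. Let $\hat\Gamma=\Gamma\cup(\mathbb R\times\mathbb Z)$.

Every curved arc runs rightwards from an even row to an odd row. Hence there is a smooth periodic $H$ with $\partial_1H>0$ and $\partial_2H=0$ near $\Gamma$. Take $H=y_1$ near the first segment and $H=y_1+20$ near the second, and interpolate monotonically along the arcs.

We next define local data. At an ordinary point, $\Gamma$ is a smooth graph $y_2=J_0(y_1)$. With $\xi=y_2-J_0(y_1)$, take
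$$W=|\xi|,\qquad G=(0,-\lfloor\xi\rceil^{1/2}),\qquad X^\pm=\pm(1,J_0'),\qquad \chi=\tfrac12.$$

The remaining points are ends and junctions. Use translated and reflected coordinates, and put $\Delta=\min(y_1,0)^2$. At an end, $\Gamma=\{y_2=0,\ y_1\ge0\}$, and we take
$$W=(y_2^2+\Delta^2)^{1/2},\qquad X=(1,-y_2/\sqrt W).$$
At a junction, $\Gamma=\{y_2=0\}\cup\{y_2=\Delta\}$. We take $X=(1,\Xi)$ as follows, where $\rho=y_2/\Delta$.

| Region | $W$ | $\Xi$ |
|---|---|---|
| $y_2\le0$ | $-y_2$ | $\sqrt W$ |
| $0<y_2<\Delta$ | $\Delta\rho(1-\rho)$ | $\sqrt\Delta\,\big[-2\rho+(2\rho-1)\sqrt{\rho(1-\rho)}\big]$ |
| $y_2\ge\Delta$ | $y_2-\Delta$ | $-2\sqrt\Delta-\sqrt W$ |

In both models $X$ is continuous, and differentiation gives
$$\nabla W\cdot X\le-\sqrt W,\qquad |DX|\le CW^{-1/2},\qquad |DX\,X|\le C.$$
In the middle region, for example, let $a=\sqrt{\rho(1-\rho)}\le\frac12$. Then $\dot\rho=(2\rho-1)a/\sqrt\Delta$ and $\dot W=-\sqrt W(1+2a-4a^2)$.

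At ends and junctions set $G=X$. If $X$ points rightwards in the original coordinates, set $X^+=X$ and $\chi=1$. Otherwise set $X^-=X$ and $\chi=0$.

Choose a smooth periodic partition of unity $\psi_j$ near $\Gamma$, with only one member nonzero near each end or junction. Use it to glue $W$, $G$ and $\chi$, and put
$$E^+=\frac{\sum\psi_j\chi_jX_j^+}{\partial_1H},\qquad E^-=\frac{\sum\psi_j(1-\chi_j)X_j^-}{\partial_1H}.$$
This gives (d).

Overlaps occur only along ordinary parts of $\Gamma$. There, on each side, $W$ is $|\xi|$ times a positive smooth function. The first component of each field is smooth. Its $\xi$-component is smooth in $(y_1,\sqrt{|\xi|})$, vanishes on $\Gamma$, and does not point away from $\Gamma$. For $G$ it has size at least $c\sqrt{|\xi|}$. Thus the derivative bounds in (b) and (c) hold on a thin neighbourhood of $\Gamma$.

For small $W_*$, the set $\{W\le2W_*\}$ has $C^1$ boundary. It is connected, because $G$ carries it into $\Gamma$. Its complementary components are therefore discs. Extend $W$ over each disc with no critical point except a maximum $p$, near which $W=1-|y-p|$. Extend $G$ by a partition of unity so that $\nabla W\cdot G<0$, with $G=(y-p)/|y-p|^{1/2}$ near $p$. Cut off $E^\pm$ smoothly between $W_*$ and $2W_*$.

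Finally, the Hölder bound follows by integrating $|DX|\le CR^{-1/2}$. Join two nearby points at distance $r$ by vertical segments of length at most $Cr$ and a horizontal segment at distance at least $r$ from $\hat\Gamma\cup P$. ∎

### B. Scales and schedule

Choose in order a small $\nu>0$, a large integer $m$, and a large $Q$. For $k\ge1$ put
$$\tau_k=100^{-\lceil Q(1+\nu)^k\rceil},\qquad \delta_k=\tau_k^{2+4\nu},\qquad \kappa_k=\tau_k^{1+3\nu},\qquad k'=k+m.$$
The integer $m$ is chosen so that
$$\tau_{k'}\le\delta_{k+1}^{M/\nu},\tag{10}$$
where $M$ is a large constant depending only on Lemma 1. For any fixed $C$ and $a>0$, taking $Q$ large makes $\sum C^k\tau_k^a$ as small as desired. We use this repeatedly.

The state $y\in\mathbb R^{4m}$ consists of $m$ pairs of planes. Level $k$ uses both planes of the pair $k\bmod m$. Its time axis is divided into *slots* of length $\tau_k$. In the first plane of a pair, slots are counted from time zero. In the second, they are counted from $\frac12\sum\tau_l$, summed over the levels of that pair.

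The relative position in a slot is its *phase*, a number in $[0,1]$. The two phases of one level differ by an amount in $[0.5,0.51]$. Every phase interval used below is a union of slots of each higher level in the same plane.

In each plane of level $k$ choose smooth $\tau_k$-periodic cutoffs with values in $[0,1]$ and $j$-th derivatives $O(\tau_k^{-j})$:

- $\lambda_k^G$ is supported in phases $(0,0.8)$ and equals one on $[0.01,0.79]$.
- $\lambda_k^E$ is supported in $[0.1,0.7]$, and its two copies sum to one.
- $\lambda_k^H$ is supported in $[0.05,0.75]$ and equals one on $[0.1,0.7]$.

Choose also smooth nondecreasing time changes $T_k^G,T_k^E$, rescaled from fixed profiles, which fix the slot endpoints. The map $T_k^G$ is constant on phases $[0,0.8]$ and has derivative at least one on $[0.81,0.99]$. The map $T_k^E$ increases only on $[0.9,0.98]$.

Each slot receives a shift $a\in\mathbb R^2$, to be chosen. On that slot, in the plane with coordinate $y^\pi$, put
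$$\hat y_k=y^\pi/\delta_k-a,\qquad X_k=\sqrt{\delta_k}\,X(\hat y_k),\qquad W_k=\delta_kW(\hat y_k),\qquad R_k=\delta_kR(\hat y_k).$$
Lemma 1(b) and the first inequality in (c) are invariant under this scaling.

Every plane also has a *ground level* $0$, with
$$G_0=-\sqrt{R_0}\,\frac{y^\pi}{|y^\pi|},\qquad W_0=|y^\pi|,\qquad R_0=\min(W_0,1),\qquad \lambda_0^G=1,$$
and no $E$-fields. We denote the first positive level of the plane by $0'$.

Let $\bar w$ be smooth and nondecreasing, equal to $-1$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Put $\overline w_k=\bar w(k\sigma)$ and $\underline w_k=-\bar w(-k\sigma)$. The intervals $[\underline w_k,\overline w_k]$ decrease to $\operatorname{Sign}(\sigma)$. Summing over the two planes of level $k$, define
$$w_k=\sum\lambda_k^E\big[\chi(\hat y_k)\underline w_k+(1-\chi(\hat y_k))\overline w_k\big]\in[\underline w_k,\overline w_k].$$
The three fields of level $k$ receive the nonnegative coefficients
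$$\beta_{k,G}=\lambda_k^G,\qquad \beta_{k,E^+}=\tau_k^{-\nu}\lambda_k^E(w_{k+1}-\underline w_k),\qquad \beta_{k,E^-}=\tau_k^{-\nu}\lambda_k^E(\overline w_k-w_{k+1}).$$
Shifts change only where the cutoffs vanish, so they cause no discontinuities.

For $k\le K$, define the clock
$$\mu^K_{k,X}=T^X_{k'}\circ T^X_{k''}\circ\cdots,$$
using the levels of the plane in $(k,K]$. An empty composition is the identity, and both $E^\pm$ use $T^E$. We have $|\dot\mu^K|\le C^K$ and $|\mu^K-\mu^{K-1}|\le C^K\tau_K$. So the clocks converge uniformly to continuous nondecreasing functions $\mu_{k,X}$.

In each plane, the stage-$K$ field and the limiting Stieltjes system are
$$V_K^\pi=\sum_{k\le K}\sum_X\dot\mu^K_{k,X}\,\beta_{k,X}X_k,\qquad dy^\pi=\sum_k\sum_X\beta_{k,X}X_k\,d\mu_{k,X}.\tag{11}$$
The sums run over the levels of that plane. The schedule has two consequences.

**(S1)** While level $k$ is in phases $[0,0.8]$, all lower clocks in its plane are stopped. While it is in $[0.8,1]$, its own coefficients vanish. Hence at most one lower level moves during a level-$k$ slot: the highest one in phases $[0,0.8]$, or the ground level if there is none.

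**(S2)** On a union of level-$k$ slots of total length $t$, the levels $\ge k$ contribute total variation at most $C\tau_k^{1+\nu}t$ to $y^\pi$. This holds because their clocks fix the slot endpoints. In particular, the levels above $k$ contribute at most $\tau_{k'}$ during one level-$k$ slot.

### C. Every level stays near its track

**Lemma 2.** *The shifts can be chosen one-periodically in time so that, for every continuous $\sigma$, every solution of the Stieltjes system (11) has the following property. After a finite time, in every plane and for every level $k\ge1$ of that plane, $W_k\le\tau_{k'}$ on phases $[0.05,0.75]$.*

*Proof.* Fix a plane and put $D_l=\tau_l^{2+\nu/2}$. For levels $i<l$, call a level-$l$ slot

- *$i$-driven* if it lies in phases $[0.01,0.79]$ of level $i$ and $[0.81,0.99]$ of all intermediate levels;
- *$i$-sliding* if it lies in phases $[0.05,0.75]$ of level $i$ and $[0.9,0.98]$ of all intermediate levels.

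For $i=0$ the condition on level $i$ is omitted. The $E$-terms of level $i$ vanish on slots that are not $i$-sliding.

*Step 1: one driven slot.* On an $i$-driven level-$l$ slot, $\mu_{i,G}$ advances by at least $\tau_l$. Wherever $R_i>0$,
$$dW_i\le-c\sqrt{R_i}\,d\mu_{i,G}+C\kappa_i^{-1}W_i\,d\mu_{i,E}+C|dp|,\qquad \int|dp|\le C\tau_l^{2+\nu}.\tag{12}$$
Here $p$ is the contribution of the levels $\ge l$. The middle term is absent when the $E$-terms vanish. Let $\Theta_i$ be the integral of $R_i^{-1/2}$ with respect to $W_i$, starting from zero. Then:

(i) If the $E$-terms vanish and, for $i>0$, $\delta_i-W_i\ge D_l$ throughout, then either $W_i\le D_l$ at the end of the slot or $\Theta_i$ falls by at least $c\tau_l$.

(ii) If $W_i\le D_l$ at the start, then $W_i\le2D_l$ throughout and $W_i\le D_l$ at the end.

For (i), if $W_i\le D_l/2$ at some instant, it can afterwards gain only $C\tau_l^{2+\nu}\le D_l/2$. Otherwise divide (12) by $\sqrt{R_i}$. The perturbation then contributes at most $C\tau_l^{1+3\nu/4}\ll\tau_l$.

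For (ii), (10) gives $\kappa_i^{-1}\int d\mu_{i,E}\le\tau_l^{1/2}$, so Gronwall's inequality gives $W_i\le2D_l$. The middle term of (12) thus contributes at most $\tau_l^{2+\nu}$, and the argument for (i) applies.

*Step 2: one good slot.* Call a slot of level $i\ge1$ *good* if $\delta_i-W_i\ge\tau_{i'}^{3/4}$ at its start. Up to phase $0.1$ its $E$-terms vanish, so (S2) gives $\delta_i-W_i\ge\tau_{i'}$ there.

Since $\Theta_i\le C\sqrt{\delta_i}\ll\tau_i$, repeated use of (i) achieves $W_i\le D_{i'}$ before phase $0.05$. By (ii), this persists at the level-$i'$ endpoints up to phase $0.79$. Thus a good slot satisfies
$$\begin{gathered}W_i\le2D_{i'}\ \text{ on }[0.05,0.79],\qquad W_i\le C\tau_{i'}\ \text{ at }0.8,\\ \delta_i-W_i\ge\tau_{i'}\ \text{ on }[0,0.8].\end{gathered}\tag{13}$$

For the ground level, Step 1 gives $W_0\le D_{0'}$ at all level-$0'$ endpoints after a finite time. From then on $|y^\pi|\le1$, and we regard the ground level as good.

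Inside a good level-$i$ slot, every $i$-sliding slot of every level $l>i$ satisfies
$$W_i\le D_l\ \text{ at its start},\qquad W_i\le C\tau_{l'}\ \text{ at its end}.\tag{14}$$
The first bound is known for $l=i'$. Assume it for $l$. By (ii), $\Theta_i\le C\sqrt{D_l}\ll\tau_l$ throughout the slot. Its level-$l'$ subslots in phases $[0.81,0.99]$ are $i$-driven, and the $E$-terms vanish before phase $0.9$. By (i) and (ii), $W_i\le D_{l'}$ at their endpoints in $[0.9,0.99]$. This is the first bound for $l'$. The second bound for $l$ follows from (S2), because the $E$-terms vanish after phase $0.98$.

*Step 3: the possible endpoints have small area.* Let $I$ be a level-$k$ slot, and let $i$ be the lower level identified in (S1). Suppose the enclosing level-$i$ slot is good, and that $I$ is either $i$-sliding or good. Put $r=\delta_k^4$.

If $I$ is $i$-sliding, then $W_i\le r$ at its end, by (14). By Lemma 1(a), the part of $\{W_i\le r\}$ in the unit disc has an $r$-neighbourhood of area at most $C\delta_k^3$.

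Otherwise the $E$-terms of level $i$ vanish on $I$. On its phases $[0.8,1]$ the path satisfies
$$dy^\pi=G_i(y^\pi)\,d\mu+dp,\qquad \int|dp|\le\tau_{k'},\tag{15}$$
where $d\mu=\lambda_i^G\,d\mu_{i,G}$ does not depend on the solution.

Consider the paths that end with $W_i>r$. Along (15), $W_i$ can increase by at most $C\tau_{k'}$. Together with (13), this gives $R_i\ge r/2$ throughout. Divide the inequality for $dW_i$ by $R_i$ and integrate, to obtain
$$\int R_i^{-1/2}\,d\mu\le C\log(1/r).$$

Lemma 1(b) implies
$$|G_i(y)-G_i(\tilde y)|\le CR_i(y)^{-1/2}|y-\tilde y|.$$
Indeed, use the derivative bound when $|y-\tilde y|\le cR_i(y)$, and the Hölder bound otherwise. By Gronwall's inequality and (10), two such paths that start within $2\tau_{k'}$ of each other end within
$$4r^{-C}\tau_{k'}\le\tau_{k'}^{3/4}.$$
By (13) and Lemma 1(a), their starting points are covered by $C/(\delta_k\tau_{k'})$ discs of radius $\tau_{k'}$. Their endpoints are therefore covered by the same number of discs of radius $\tau_{k'}^{3/4}$.

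In all cases, the endpoint lies in a set $Z_I$ whose $C\tau_{k'}^{3/4}$-neighbourhood has area $O(\delta_k^3)$. Define $Z_I$ using all paths (15) that obey the stated bounds. It then depends only on lower-level shifts and, when $I$ is not sliding, on the shift of $I$.

*Step 4: choice of shifts.* The centres of level $k$ have density $C\delta_k^{-2}$. Averaged over shifts, fewer than one of them lies in this neighbourhood of $Z_I$. Choose for the slot after $I$ a shift for which none does. Under the hypotheses of Step 3, that slot is good, by Lemma 1(a).

Make these choices level by level. At each level, start just after a sliding slot and proceed through one period. A sliding slot passes on no dependence on its own shift, so the choice is periodic.

Once all lower levels are permanently good, level $k$ becomes permanently good after its next sliding slot. Such a slot occurs within every slot of level $k-m$, and immediately if $k\le m$. The delays are summable, and (13) completes the proof. ∎

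### D. Hölder coordinates

Below, $\Lambda_K$ denotes $\tau_K^{-C\nu}$, where $C$ is an absolute constant that may increase finitely many times. We take $\nu$ so small that its final value satisfies $C\nu<\min(1/4,\,1-2\theta)$.

**Lemma 3.** *There are bounded $\theta$-Hölder maps $g_0,g_1$ and $\Lambda_K$-Lipschitz $C^1$ maps $Y_K(t,\omega,\sigma)$, all one-periodic in $t$, such that $Y_K$ and $Y_{K-1}$ differ only in the planes of level $K$. If $|\dot\sigma|\le1$ and $\dot\omega=g_0+g_1\dot\sigma$, then $y^K(t):=Y_K(t,\omega(t),\sigma(t))$ converges to a solution $y$ of the Stieltjes system (11), and*
$$|y-y^K|+|\dot y^K-V_K(t,y^K,\sigma)|\le\tau_{K+1}^{1/2}\quad\text{a.e.}\tag{16}$$

*Proof.* Write $f=O_K(a)$ if
$$\sup|f|\le\Lambda_Ka,\qquad [f]_{1/2}\le\Lambda_Ka/\tau_K,$$
where the seminorm is joint in $(t,y,\sigma)$. These bounds multiply under products and are preserved by $\Lambda_K$-Lipschitz substitutions. By interpolation,
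$$f=O_K(\tau_K)\quad\Longrightarrow\quad\|f\|_{C^\theta}\le\Lambda_K\tau_K^{1-2\theta},\tag{17}$$
and the right-hand side is summable in $K$.

From the definitions, $\dot\mu^K=O_K(1)$ and $[\beta_{k,X}X_k]_{1/2}\le\Lambda_K$ for $k\le K$. The latter uses $\delta_k/\delta_{k+1}\le\Lambda_k$. Hence $V_K=O_K(1)$, and the terms of the positive levels $K-1$ and $K$ are $O_K(\tau_K)$. By (10), $\|\beta_{k,X}\|_{C^2}\le\tau_K^{-\nu}$ for $k\le K-m$ and for the ground level.

*Mollification.* Let $i<K$ share a plane with level $K$. Let $\tilde X_i$ be the spatial mollification of $X_i$ at scale $\ell=\tau_K^{2-4\nu}$. Then
$$|\tilde X_i-X_i|\le C\ell^{1/2},\qquad |D\tilde X_i|\le C\ell^{-1/2},\qquad |D^2\tilde X_i|\le C\ell^{-3/2}.$$
For two fields of the same level we have the stronger spatial estimates
$$|D\tilde X_i\,X_i'|\le C,\qquad [D\tilde X_i\,X_i']_{1/2}\le C\ell^{-1/2}.\tag{18}$$

To see this, note that by Lemma 1(a) the mean of $R_i^{-1/2}$ over a disc of radius $2\ell$ is at most $C\ell^{-1/2}$. In particular $X_i\in W^{1,1}_{\rm loc}$. For $|y-\tilde y|\le2\ell$, Lemma 1(b) gives
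$$|DX_i(\tilde y)X_i'(y)|\le C+C\ell^{1/2}R_i(\tilde y)^{-1/2}.$$
Integrating against the mollifier proves the first bound. Moving $y$ by $r\le\ell$ changes this integral by at most $C(r/\ell+\sqrt{r/\ell})$, which proves the second.

If $X_i'$ is a linear combination of the level-$i$ fields with bounded constant coefficients, it follows that
$$|X_i(y+a\tilde X_i'(y))-X_i(y)|\le C(|a|+\ell^{1/2}).\tag{19}$$
Indeed, follow an integral curve of $X_i'$ from $y$ for time $a$. By (18), both $\tilde X_i$ and $\tilde X_i'$ change by at most $C|a|$. The curve therefore ends within $C|a|(|a|+\ell^{1/2})$ of $y+a\tilde X_i'(y)$. The Hölder bound now gives (19).

*One change of variables.* Put $A_{i,X}=\mu^{K-1}_{i,X}-\mu^K_{i,X}$, which is $O_K(\tau_K)$. In the two planes of level $K$ define
$$\Psi_K^\pi(t,y,\sigma)=y^\pi+\sum_{i<K}\sum_XA_{i,X}\,\beta_{i,X}\tilde X_i,$$
and let $\Psi_K$ be the identity in the other planes. Then
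$$|\Psi_K-y|\le\Lambda_K\tau_K,\qquad |D_y\Psi_K-I|\le\tau_K^{\nu/2}.$$
Moreover $\Psi_K$ is $\Lambda_K$-Lipschitz, and $D_y\Psi_K$ is $\Lambda_K\tau_K^{-2}$-Lipschitz.

For $|r|\le1$, define the residual
$$e_K=\partial_t\Psi_K+D_y\Psi_KV_K+r\,\partial_\sigma\Psi_K-V_{K-1}\circ\Psi_K.$$
With indices suppressed and sums taken over $i<K$,
$$\begin{aligned}e_K={}&(\text{level-}K\text{ terms of }V_K)+\sum\dot A\,\beta(\tilde X-X)\\&+\sum A\,(\partial_t\beta+D_y\beta\,V_K+r\,\partial_\sigma\beta)\tilde X+\sum A\beta\,D\tilde X\,V_K^\pi\\&+\sum\dot\mu^{K-1}\big[\beta X-(\beta X)\circ\Psi_K\big].\end{aligned}$$
The last sum includes all planes. We claim that $e_K=O_K(\tau_K)$.

The first three terms satisfy this by the bounds above. In the fourth, (S1) shows that wherever $A_{i,X}\beta_{i,X}\ne0$, the field $V_K^\pi$ contains only levels $i$ and $K$. Use (18) for level $i$, and $D\tilde X=O_K(1/\tau_K)$ for level $K$.

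In the last sum, each bracket has $\frac12$-seminorm at most $\Lambda_K$. It is bounded by $\Lambda_K\tau_K$ whenever its clock derivative is nonzero, for the following reasons.

- In a plane of level $K$, this follows from (S1), (19) and the $C^2$ bound on $\beta$.
- In any other plane, only $\beta_{i,X}$ can change, and only if level $i+1$ shares planes with level $K$. Then either $i=K-1$ and the whole term is small, or $i<K-m$ and the $C^2$ bound applies.

Since $\dot\mu^{K-1}=O_K(1)$, the claim follows.

*The limit.* Let $Z_K=\Psi_1\circ\dots\circ\Psi_K$, composed at fixed $(t,\sigma)$, and let $Y_K$ be its inverse. Since $\sum\tau_K^{\nu/2}$ is small, these are diffeomorphisms with uniformly bounded spatial derivatives. By the chain rule they are $\Lambda_K$-Lipschitz in all variables, and $D_yZ_K=O_K(1)$. Define
$$F_K=(\partial_tZ_K+D_yZ_KV_K+r\,\partial_\sigma Z_K)\circ Y_K,\qquad F_0=V_0.$$
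Then
$$F_K-F_{K-1}=\big[(D_yZ_{K-1}\circ\Psi_K)\,e_K\big]\circ Y_K=O_K(\tau_K).$$
By (17), $F_K$ converges in $C^\theta$. The limit is affine in $r$, and we write it as $F=g_0+g_1r$.

Along a solution, $\dot y^K-V_K=D_\omega Y_K(F-F_K)$ and $|y^K-y^{K-1}|\le\Lambda_K\tau_K$.These estimates give (16). Finally, pass to the limit in the integrated equation for $y^K$. For each level, the integrands and the monotone clocks converge uniformly. The tails of the sums are uniformly small by (S2). Hence $y$ solves (11). ∎

### E. Proof of Theorem 1

Take $N=4m$, and take $g_0,g_1$ from Lemma 3. Let $g_2$ be $w_1$ evaluated at $Y_1$. Put
$$h=\sum_{k\ge1}h_k,\qquad h_k=\kappa_k\sum\lambda_k^HH(\hat y_k),$$
where the inner sum is over the two planes of level $k$, and $\hat y_k$ is evaluated at $Y_k$. Then $h_k=O_k(\tau_k)$, so $h$ is $\theta$-Hölder by (17). Also $|g_2|\le1$, and $|h|\le1$ for large $Q$.

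Fix a solution, and let $w_k(t)$ denote $w_k$ evaluated at $y^k(t)$. Put $K=k'-1$. In the planes of level $k$ we have $y^k=y^K$, and in those of level $k+1$ we have $y^{k+1}=y^K$.

By Lemma 2, (16) and (10), after a finite time independent of $k$ we have $W(\hat y_k)\le W_*$ whenever $\lambda_k^H\ne0$. At those instants $V_K^\pi$ contains only level $k$, whose stage-$K$ clocks equal $t$. Since $\kappa_k\tau_k^{-\nu}/\sqrt{\delta_k}=1$, Lemma 1(d) shows that the $E$-terms contribute exactly $w_{k+1}-w_k$ to $\dot h_k$.

The cutoff derivative, the $G$-term and the error in (16) contribute at most
$$C\Big(\frac{\kappa_k}{\tau_k}+\frac{\kappa_k}{\sqrt{\delta_k}}+\frac{\kappa_k}{\delta_k}\tau_{k'}^{1/2}\Big)\le C\tau_k^\nu.$$
Choose $Q$ so that these errors sum to at most $\varepsilon$. Telescoping gives, for every $j$,
$$\frac d{dt}\Big(q+\sum_{k\le j}h_k\Big)\in[\underline w_{j+1}(\sigma)-\varepsilon,\ \overline w_{j+1}(\sigma)+\varepsilon]\quad\text{a.e.}$$
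Integrate over any interval and let $j\to\infty$. The partial sums converge uniformly to $v$, and dominated convergence gives (5). ∎

## V. Performance Comparison

The next result compares Theorem 2 with every continuous controller of the form (3).

**Theorem 3.** *Let $\mathcal G,\mathcal H$ be continuous and locally Hölder in $\xi$, locally uniformly in $(t,x)$, with respective exponents $\theta,\eta\in(0,1]$. Suppose that, for some $L>0$ and one initial state, the controller is exact for every $L$-Lipschitz disturbance. Then*
$$\theta+\eta\le1.$$
*In particular, no $\theta$-Hölder controller with $\theta>1/2$ has this property.*

*Proof.* Consider disturbances that, on each interval $[T,T+1]$ with $T$ an integer, equal either zero or $L\min(t-T,\,T+1-t)$.

There is such a disturbance, and a solution on some $[0,T]$, for which every continuation under either choice has $x=0$ on $[T,T+1]$. Otherwise we could extend a solution one interval at a time, making $x$ nonzero somewhere in every interval. That would contradict exactness.

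Take one continuation for each choice. Their controller states $\xi^0,\xi^1$ solve $\dot\xi=\mathcal G(t,\xi,0)$ from the same point. For small $r>0$, Hölder continuity gives
$$|\xi^1-\xi^0|(T+r)\le Cr^{1/(1-\theta)},$$
and the difference is zero if $\theta=1$. Both continuations have $\dot x_n=0$, so
$$Lr=|b(0,T+r)|\,|u^1-u^0|(T+r)\le Cr^{\eta/(1-\theta)}.$$
Letting $r\to0$ proves the claim. ∎

**Remark 3.** Theorems 2 and 3 show that the supremum of the attainable exponents is $1/2$, whether or not $L$ is known. In super-twisting, the control depends linearly on the integrator state. This corresponds to $\eta=1$, which excludes Hölder dynamics of any exponent. To gain regularity in the dynamics, one must give some up in the output map.

**Remark 4.** Theorem 2 replaces the ultimate bound of [1] by exact convergence. Unlike the law in [1], (8) is monotone. We prove that its gain is bounded, but not that it is close to $L$. A finite reaching transient is allowed. The dimension of our controller grows as $\theta\uparrow1/2$, and we make no claim about noisy or sampled implementations. Whether $\theta=1/2$ is attained remains open.

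## VI. Case Study

Consider the rigid spacecraft of [1], with unit quaternion $(q_0,q_v)$ and known inertia $J$:
$$\dot q_0=-\tfrac12q_v^T\Omega,\qquad \dot q_v=\tfrac12(q_0I_3+q_v^\times)\Omega,\qquad J\dot\Omega=-\Omega^\times J\Omega+u+d.$$
The torque $d$ is Lipschitz with an unknown constant. For $k_v>0$, put
$$e=\Omega+k_vq_v,\qquad s=e-z,\qquad \dot z=-\lfloor e\rceil^{1/2},$$
with componentwise powers. Choose
$$u=\Omega^\times J\Omega+J\Big(-\tfrac12k_v(q_0I_3+q_v^\times)\Omega-\lfloor e\rceil^{1/2}+u_{\rm ado}\Big),$$
where each component of $u_{\rm ado}$ is generated by its own copy of (4) and (6)–(8). This controller is $\theta$-Hölder for any prescribed $\theta<1/2$.

Since $\dot s=u_{\rm ado}+J^{-1}d$, the proof of Theorem 2 applies to each component. Every solution has $s=0$ after a finite time, and then $e=0$ after a further finite time. From then on the disturbance is cancelled exactly, and
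$$\Omega=-k_vq_v,\qquad \dot q_0=\tfrac12k_v(1-q_0^2).$$
Hence $q_v\to0$ and $\Omega\to0$ along every solution.
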